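# Recovery of the Cost from the Causal Feedback on a Short Time Interval for Linear Quadratic Problems of Singular Volterra Integral Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a quadratic cost is revealed by its optimal causal feedback on an arbitrarily short interval $(a,b)$, when the state obeys a known Volterra equation of order $\beta\in(0,1]$. The weights are only bounded and measurable in time, and a terminal cost is allowed if $\beta>1/2$. Suppose that the system has constant coefficients and independent inputs, is controllable with index $\kappa$, and that none of $\beta,2\beta,\dots,\kappa\beta$ is an integer. Then a uniformly positive definite cost is determined, together with its horizon, at all times after $a$, up to one positive factor for each decoupled subsystem. If the control weight is known on $(a,b)$, no ambiguity remains. This last statement also holds for fully actuated systems with analytic coefficients and $\beta<1$. For semidefinite costs with known horizon, control weight and cross weight, the arithmetic condition is necessary and sufficient for recovering the state and terminal weights. When it holds and the state weight is also known on the observation interval, $n$ random experiments suffice almost surely, $n$ being the state dimension, and fewer do not.

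## 1. Introduction.

Let a control $u(t)\in\mathbb R^m$ drive a state $X(t)\in\mathbb R^n$ through the singular Volterra equation

$$X(t)=\int_0^t\frac{A(t,s)X(s)+B(t,s)u(s)}{(t-s)^{1-\beta}}\,ds,\qquad t\in[0,\bar T].\tag{1.1}$$

When $u$ is square integrable, we call $w=(X,u)$ a *pair*. A cost with horizon $T\le\bar T$ is a functional

$$J(w)=\int_0^T\langle L(t)w(t),w(t)\rangle\,dt+\langle GX(T),X(T)\rangle,\qquad L=\begin{pmatrix}Q&S^\top\\ S&R\end{pmatrix}.\tag{1.2}$$

Fix $0\le a<b<T$. Throughout the paper, controls vanish on $(0,a)$. A pair is *optimal after $\sigma$* if it minimizes $J$ among the pairs that coincide with it on $(a,\sigma)$. It is then the *optimal continuation* of its control on $(a,\sigma)$, which is what the optimal feedback produces when switched on at time $\sigma$. A free term in (1.1), or linear terms in (1.2), would only add to the continuation a function independent of the past control, so we omit them.

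Two costs $J_1,J_2$, with horizons $T_1,T_2>b$, are *indistinguishable on $(a,b)$* if their optimal continuations agree on $(\sigma,b)$ for every $\sigma\in(a,b)$ and every control on $(a,\sigma)$. We study the following question.

**Problem (IP).** Given the state equation, find all costs that are indistinguishable on $(a,b)$ from a given one.

The direct problem is well understood. Pritchard–You [18] obtained a causal feedback for continuous kernels. Han–Lin–Yong [10] treated (1.1) with $\beta>1/2$ by means of a causal trajectory, an auxiliary trajectory and a family of Fredholm equations with solutions $M_\sigma(t,s)$. Riccati systems for stochastic equations were developed by Hamaguchi–Wang [9], Wang–Yong–Zhou [19] and Gong–Wang [8]. The starting point of [10] is that the present value of the optimal control depends on the whole future state. Problem (IP) asks whether this dependence can be inverted. For $\beta>1/2$ and $S=0$, its data are exactly the values $M_t(t,s)$ on the small triangle $a<s<t<b$ (Proposition 2.3).

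For ordinary differential equations, inverse optimal control goes back to Kalman [14] and Jameson–Kreindler [11]. Constant weights on a finite horizon are recovered by Li–Yao–Hu [17], Cao–Li–Zou–Hu [3] and Yu–Ni [20]. Jin et al. [13] recover finitely many parameters from a segment of a trajectory, and Jean–Maslovskaya [12] explain nonuniqueness by a product structure. Arbitrary time-dependent weights cannot be recovered in that setting. The feedback on $(a,b)$ sees the later weights only through the Riccati matrix at time $b$, and a total derivative can be added to the integrand without changing the feedback at all. We know of no earlier identifiability theorem for Volterra or fractional linear quadratic problems.

Singular memory can remove both obstructions. We isolate a property of (1.1), called antilocality, and verify it for two classes of systems. The first consists of controllable constant systems with independent inputs and $\beta,\dots,\kappa\beta\notin\mathbb Z$, where $\kappa$ is the controllability index. The second consists of fully actuated systems with analytic coefficients and $\beta<1$. Our results are as follows.

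- For an antilocal system and uniformly positive definite $L$, the feedback and $R$ on $(a,b)$ determine $T$, $G$ and all of $L$ on $(a,T)$. For semidefinite costs with known horizon, they determine $Q-S^\top R^{-1}S$ (Theorem 4.4). The latter fails for every controllable constant system with independent inputs that violates the arithmetic condition (Theorem 4.5).
- For the first class and uniformly positive definite $L$, we solve Problem (IP) completely, with no weight known in advance (Theorem 5.2). With one input, the cost is determined up to a constant factor.
- For an antilocal system with $T,S,R$ known and $Q$ known on the observation interval, $n$ random optimal continuations determine $Q$ and $G$ almost surely, and $n-1$ never do (Theorem 6.1).

The use of antilocality and its dual density property in inverse problems comes from the fractional Calderón problem of Ghosh–Salo–Uhlmann [6]; see [5] for a single measurement. For fractional time derivatives, density was proved by Bucur [2], and the memory effect has been used by Kinash–Janno [16] and Kian–Uhlmann [15], among others. Lemma 3.2 is an elementary one-dimensional analogue of the entanglement principle [4]. The new steps are the passage from equal feedbacks to a pointwise relation between the weights, the rigidity of this relation, and its propagation to unobserved times.

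Section 2 reformulates the data and Section 3 establishes antilocality. Sections 4 and 5 treat known and unknown control weights, respectively. Section 6 deals with finitely many observations.

## 2. Preliminary Results.

Functions on subintervals are extended by zero, and equalities between functions hold almost everywhere. A matrix function also denotes its multiplication operator. We often use the fact that such an operator is compact only if it is zero.

**(A1)** $\beta\in(0,1]$, and $A(\cdot,\cdot)$, $B(\cdot,\cdot)$ are bounded Borel functions.

By the variation of constants formula [10, Section 2], the solution of (1.1) is

$$X(t)=(\Theta u)(t)=\int_0^t\Psi(t,s)u(s)\,ds,\qquad|\Psi(t,s)|\le C(t-s)^{\beta-1}.$$

Hence $\Theta$ is compact on $L^2$, and $I+F\Theta$ is invertible by its Neumann series for every bounded measurable $F$. If $\beta>1/2$, the formula defines $X(t)$ at every $t$. For a finite $\mathbb R^n$-valued measure $\nu$, put

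$$(\Psi^*\nu)(s)=\int_{(s,\bar T]}\Psi(\tau,s)^\top\nu(d\tau).$$

All costs satisfy the following standard assumption.

**(A2)** $L$ is bounded, measurable and symmetric, $R\ge\delta I$ for some $\delta>0$, $\widehat Q:=Q-S^\top R^{-1}S\ge0$, and $G=G^\top\ge0$. If $\beta\le1/2$, then $G=0$.

At times we require more.

**(A3)** $L(t)\ge\delta I$ for some $\delta>0$.

Under (A2), we have $J\ge\delta\|u+R^{-1}S\Theta u\|^2\ge\delta'\|u\|^2$. Thus optimal continuations exist and are unique.

Let $\mathscr H_b=L^2(b,T;\mathbb R^n)\times\mathbb R^n$, and identify $(Y,z)\in\mathscr H_b$ with the measure $Y(\tau)d\tau+z\delta_T$. If $\beta\le1/2$, the second factor and all terminal terms are to be deleted. Define

$$\Xi_bu=\big((\Theta u)|_{(b,T)},\,(\Theta u)(T)\big)\in\mathscr H_b .$$

This operator is compact, and its adjoint is $\mu\mapsto\Psi^*\mu$. For $u$ supported in $(a,b)$, its components are the causal and auxiliary trajectories of [10] at time $b$.

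Given $\xi\in\mathscr H_b$, consider the problem of minimizing

$$\int_b^T\langle L(X,v),(X,v)\rangle\,dt+\langle Gx,x\rangle,\qquad(X,x)=\xi+\Xi_bv,$$

over $v\in L^2(b,T;\mathbb R^m)$. The minimizer is characterized by

$$Rv+SX+\Psi^*\mu=0\ \text{ on }(b,T),\qquad\mu=(QX+S^\top v,\ Gx).\tag{2.1}$$

It depends linearly and continuously on $\xi$. We write $P\xi=\mu$.

**Lemma 2.1.** *Let (A1)–(A2) hold.*

*(i) $P$ is self-adjoint, the minimum equals $\langle P\xi,\xi\rangle$, and $P-\operatorname{diag}(\widehat Q,0)$ is compact.*

*(ii) The map from $\xi$ to the optimal $(X,x)$ is onto $\mathscr H_b$.*

*(iii) Under (A3), the range of $P$ contains $(Y,0)$ for every $Y\in L^2(b,T;\mathbb R^n)$.*

*Proof.* (i) By (2.1), the bilinear form of the cost, evaluated at the minimizers for $\xi$ and $\xi'$, equals

$$\langle\mu,\xi'+\Xi_bv'\rangle-\langle\Psi^*\mu,v'\rangle=\langle P\xi,\xi'\rangle .$$

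This gives the first two claims. The third follows from $QX+S^\top v=\widehat QX-S^\top R^{-1}\Psi^*\mu$ and the compactness of $\Xi_b$.

(ii) For prescribed $(X,x)$, (2.1) is an equation for $v$ with the invertible operator $(R+S\Theta)^*$. Solve it and set $\xi=(X,x)-\Xi_bv$.

(iii) Take $(X,v)=L^{-1}(Y,-\Theta^*Y)$, $x=0$ and $\xi=(X,0)-\Xi_bv$. Then (2.1) holds with $\mu=(Y,0)$. ∎

For $u\in L^2(a,b;\mathbb R^m)$, the cost of the optimal continuation from time $b$ is $\langle\Lambda^bu,u\rangle$, where, with $X=\Theta u$,

$$\Lambda^bu=Ru+SX+\Psi^*\nu(u)\ \text{ on }(a,b),\qquad\nu(u)=\mathbf 1_{(a,b)}(QX+S^\top u)\,d\tau+P\Xi_bu.\tag{2.2}$$

The operator $\Lambda^b$ is self-adjoint and coercive, and $\Lambda^b-R$ is compact. For two costs, we attach the index $i=1,2$ to all these objects and put

$$D=(\Lambda_1^b)^{-1}\Lambda_2^b,\qquad\mathscr U_\sigma=L^2(\sigma,b;\mathbb R^m).$$

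**Lemma 2.2.** *Let (A1)–(A2) hold. Two costs are indistinguishable on $(a,b)$ if and only if $D\mathscr U_\sigma=\mathscr U_\sigma$ for all $\sigma\in(a,b)$. If in addition $R_1=R_2$ on $(a,b)$, then $D=I$.*

*Proof.* The restrictions to $(a,b)$ of the controls that are optimal after $\sigma$ form the space $(\Lambda^b\mathscr U_\sigma)^\perp$. So indistinguishability means that $\Lambda_1^b\mathscr U_\sigma=\Lambda_2^b\mathscr U_\sigma$ for all $\sigma$.

The second claim is the uniqueness of triangular factorization (cf. [7]), and we include its proof. If $R_1=R_2$, then $D-I$ is compact. It is self-adjoint for the inner product $\langle\Lambda_1^b\cdot,\cdot\rangle$, so it commutes with the corresponding orthogonal projections $\pi_\sigma$ onto $\mathscr U_\sigma$. These vary strongly continuously from $\pi_a=I$ to $\pi_b=0$. An eigenspace of $D-I$ for a nonzero eigenvalue is finite-dimensional, so the rank of $\pi_\sigma$ on it is constant in $\sigma$. Such an eigenspace is therefore trivial, and $D=I$. ∎

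We now relate the data to the Fredholm equation of [10]. For $\beta>1/2$ and $S=0$, that equation is

$$R(t)M_\sigma(t,s)+\int_\sigma^Tk(t,r)M_\sigma(r,s)\,dr=-k(t,s),\tag{2.3}$$

where

$$k(t,s)=\int_{t\vee s}^T\Psi(\tau,t)^\top Q(\tau)\Psi(\tau,s)\,d\tau+\Psi(T,t)^\top G\Psi(T,s).$$

**Proposition 2.3.** *Let (A1)–(A2) hold with $\beta>1/2$. Two costs with $S_1=S_2=0$ are indistinguishable on $(a,b)$ if and only if their kernels $K(t,s)=M_t(t,s)$ agree for almost all $a<s<t<b$.*

*Proof.* We have $|k(t,s)|\le C(T-t)^{\beta-1}(T-s)^{\beta-1}$. The operator of the quadratic form $J$ is $\Lambda=R+k$, and its compression $\Lambda_\sigma$ to $L^2(\sigma,T)$ satisfies $\Lambda_\sigma\ge\delta$. Thus $M_\sigma(\cdot,s)=-\Lambda_\sigma^{-1}k(\cdot,s)$ on $(\sigma,T)$. Equation (2.3) then defines $M_\sigma(t,s)$ at each $t<T$, and $K$ is bounded on the triangle.

Let $u$ be optimal after $\sigma$, so that $\Lambda u=0$ on $(\sigma,T)$. For each $t>\sigma$, this gives $u(r)=\int_a^tM_t(r,s)u(s)\,ds$ for almost all $r>t$. Inserting this in $(\Lambda u)(t)=0$ and using (2.3), we obtain

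$$u(t)=\int_a^tK(t,s)u(s)\,ds,\qquad\text{a.e. }t\in(\sigma,b).$$

This Volterra equation determines the continuation on $(\sigma,b)$. So equal kernels give indistinguishable costs.

Conversely, for indistinguishable costs, the operator $(I-K_2)(I-K_1)^{-1}$ preserves the functions supported in $(a,\sigma)$, for each $\sigma$. The Volterra kernel of $(K_1-K_2)(I-K_1)^{-1}$ then vanishes on every rectangle $s<\sigma<t$. Hence $K_1=K_2$. ∎

## 3. Antilocality of the State Equation.

**Definition 3.1.** Equation (1.1) is *antilocal* if the following hold whenever $0\le\sigma_0<\sigma<\sigma_1\le\bar T$.

(a) A finite measure $\nu$ on $[\sigma,\bar T]$ with $\Psi^*\nu=0$ on $(\sigma_0,\sigma)$ is zero.

(b) A control $v\in L^2(\sigma_0,\sigma;\mathbb R^m)$ with $\Theta v=0$ on $(\sigma,\sigma_1)$ is zero.

By duality, these properties give, for every horizon $T>\sigma$,

$$\Xi_\sigma L^2(\sigma_0,\sigma;\mathbb R^m)\ \text{ is dense in }\mathscr H_\sigma,\tag{3.1}$$

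$$\{(\Theta^*Y)|_{(\sigma_0,\sigma)}:\ Y\in L^2(\sigma,\sigma_1;\mathbb R^n)\}\ \text{ is dense in }L^2(\sigma_0,\sigma;\mathbb R^m).\tag{3.2}$$

**Lemma 3.2.** *Let $\alpha_1,\dots,\alpha_r>0$ be nonintegers, no two of which differ by an integer. Let $\nu_1,\dots,\nu_r$ be finite signed measures with compact support in $[\sigma,\infty)$. If*

$$\sum_k\int(\tau-s)^{\alpha_k-1}\nu_k(d\tau)=0$$

*on an open subinterval of $(-\infty,\sigma)$, then all $\nu_k$ vanish.*

*Proof.* By analyticity, the sum vanishes for all $s<\sigma$. For $s=-\rho$ with $\rho$ large, it equals

$$\sum_k\sum_{j\ge0}\binom{\alpha_k-1}{j}\rho^{\alpha_k-1-j}\int\tau^j\,\nu_k(d\tau).$$

The exponents are distinct, and only finitely many exceed any given number. Letting $\rho\to\infty$ shows that every coefficient is zero. No binomial coefficient vanishes, so all moments of each $\nu_k$ are zero. ∎

Write $\mathcal I^\alpha h(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}h(s)\,ds$ and $\mathcal I^0h=h$. Our first class consists of the usual fractional control systems.

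**(A4)** Equation (1.1) is $X=\mathcal I^\beta(AX+Bu)$ with $\beta\in(0,1]$ and constant matrices. The pair $(A,B)$ is controllable and $\operatorname{rank}B=m$.

Let $\kappa$ be the least $k$ with $\operatorname{rank}(B,AB,\dots,A^{k-1}B)=n$. The arithmetic condition is:

**(N)** None of $\beta,2\beta,\dots,\kappa\beta$ is an integer.

Thus (N) says that $\beta$ is irrational or that its reduced denominator exceeds $\kappa$.

By Brunovský's theorem [1], we may choose bases of $\mathbb R^n$ and $\mathbb R^m$ in which $A=A_0+BF$, where $(A_0,B)$ consists of $m$ chains of lengths $\kappa=\kappa_1\ge\dots\ge\kappa_m\ge1$. In terms of $u'=u+FX$, the pairs are then exactly the functions with

$$X_{i,k}=\mathcal I^{k\beta}u'_i,\qquad1\le i\le m,\quad1\le k\le\kappa_i.\tag{3.3}$$

**Proposition 3.3.** *Under (A4) and (N), equation (1.1) is antilocal.*

*Proof.* Let $\Theta_0,\Psi_0$ belong to $(A_0,B)$. Then

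$$(\Psi_0^*\nu)_i(s)=\sum_{k=1}^{\kappa_i}\frac1{\Gamma(k\beta)}\int_{\tau>s}(\tau-s)^{k\beta-1}\nu_{i,k}(d\tau),$$

so $\Psi_0$ has property (a) by Lemma 3.2.

Since $\Theta=\Theta_0+\Theta F\Theta_0$, the integrable function $p=\Psi^*\nu$ satisfies $p=\Psi_0^*(\nu+F^\top p\,d\tau)$. Suppose that $p=0$ on $(\sigma_0,\sigma)$, and put $\nu'=\nu+\mathbf 1_{(\sigma,\bar T)}F^\top p\,d\tau$. Then $p=\Psi_0^*\nu'$ on $(\sigma_0,\bar T)$. Hence $\nu'=0$, then $p=0$ on $(\sigma,\bar T)$, and finally $\nu=0$.

For (b), let $X=\Theta v$. The function $h=AX+Bv$ vanishes on $(0,\sigma_0)\cup(\sigma,\sigma_1)$, and $\mathcal I^\beta h=0$ on $(\sigma,\sigma_1)$. Lemma 3.2 with time reversed gives $h=0$ on $(0,\sigma_1)$. There $X=0$ and $Bv=0$, so $v=0$. ∎

The second class allows kernels that are not of convolution type.

**(A5)** $\beta\in(0,1)$ and $m=n$. The functions $A(\cdot,\cdot)$, $B(\cdot,\cdot)$ are real analytic near $[0,\bar T]^2$, and $B(t,t)$ is invertible for all $t\in[0,\bar T]$.

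**Proposition 3.4.** *Under (A5), equation (1.1) is antilocal.*

*Proof.* Choose an open rectangle $\Omega\subset\mathbb C$ containing $[0,\bar T]$ such that $A,B$ extend to bounded holomorphic functions on $\Omega^2$. Iteration of (1.1) gives $\Psi(t,s)=\sum_{k\ge1}(t-s)^{k\beta-1}\Psi_k(t,s)$, where $\Psi_1=B$ and

$$\Psi_{k+1}(t,s)=\int_0^1(1-\theta)^{\beta-1}\theta^{k\beta-1}A(t,r_\theta)\Psi_k(r_\theta,s)\,d\theta,\qquad r_\theta=s+\theta(t-s).$$

The $\Psi_k$ are holomorphic on $\Omega^2$, with $|\Psi_k|\le C^k/\Gamma(k\beta)$.

Let $\nu$ be as in (a). With principal branches, the function

$$\sum_k\int(\tau-s)^{k\beta-1}\Psi_k(\tau,s)^\top\nu(d\tau)$$

is holomorphic in $s$ on the connected set $\Omega\setminus[\sigma,\infty)$. It vanishes on $(\sigma_0,\sigma)$, hence identically.

Fix a small $\varepsilon>0$. For almost every $s\in(\sigma,\bar T+\varepsilon)$, we have $\int|\tau-s|^{\beta-1}|\nu|(d\tau)<\infty$. At such a point, dominated convergence gives the boundary values from above and below. Their difference yields

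$$\sum_k\sin(k\pi\beta)\int_{[\sigma,s)}(s-\tau)^{k\beta-1}\Psi_k(\tau,s)^\top\nu(d\tau)=0 .$$

Multiply by $(t-s)^{-\beta}$ and integrate over $s\in(\sigma,t)$. We obtain $\int_{[\sigma,t)}H(t,\tau)\nu(d\tau)=0$, where

$$H(t,\tau)=\sum_k\sin(k\pi\beta)(t-\tau)^{(k-1)\beta}\int_0^1(1-\theta)^{-\beta}\theta^{k\beta-1}\Psi_k\big(\tau,\tau+\theta(t-\tau)\big)^\top d\theta .$$

Here $H(\tau,\tau)=\pi B(\tau,\tau)^\top$, and Cauchy's estimates give $|\partial_tH(t,\tau)|\le C(t-\tau)^{\beta-1}$. Consequently,

$$\pi\int_{[\sigma,t)}B(\tau,\tau)^\top\nu(d\tau)=-\int_\sigma^t\int_{[\sigma,r)}\partial_rH(r,\tau)\,\nu(d\tau)\,dr .$$

So $\nu$ has an integrable density $y$ with $|y(t)|\le C\int_\sigma^t(t-\tau)^{\beta-1}|y(\tau)|\,d\tau$. Iterating this inequality gives $y=0$.

We have used only the holomorphy of the $\Psi_k$, their bounds, and the invertibility of $\Psi_1$ on the diagonal. The same argument, with time reversed and without transposes, proves (b). ∎

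## 4. Determination of the Weights.

In the next three lemmas, (A1)–(A2) hold and (1.1) is antilocal. The first turns indistinguishability into a pointwise identity.

**Lemma 4.1.** *Let $J_1,J_2$ be indistinguishable on $(a,b)$. For $u\in L^2(a,b;\mathbb R^m)$, let $w$ and $\widetilde w$ be the pairs with controls $u$ and $\widetilde u=Du$. Then*

$$L_2w=L_1\widetilde w\ \text{ on }(a,b),\qquad P_2\Xi_{b,2}\,u=P_1\Xi_{b,1}\,\widetilde u\ \text{ as measures on }[b,\bar T].\tag{4.1}$$

*Proof.* First let $u\in\mathscr U_\sigma$ with $\sigma\in(a,b)$. By Lemma 2.2, $\widetilde u\in\mathscr U_\sigma$. Both pairs vanish on $(a,\sigma)$, so on that interval the identity $\Lambda_2^bu=\Lambda_1^b\widetilde u$ reads

$$\Psi^*\big(\nu_2(u)-\nu_1(\widetilde u)\big)=0 .$$

The measure is carried by $[\sigma,\bar T]$, so it vanishes by antilocality.

On $[b,\bar T]$, this is the second identity in (4.1). On $(a,b)$, it gives $Q_2X+S_2^\top u=Q_1\widetilde X+S_1^\top\widetilde u$. Returning to (2.2), we also get $S_2X+R_2u=S_1\widetilde X+R_1\widetilde u$. These are the two rows of the first identity. The union of the spaces $\mathscr U_\sigma$ is dense, and the general case follows by continuity. ∎

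**Lemma 4.2.** *Let $N$ be a bounded measurable $(n+m)\times(n+m)$ matrix function on $(b,T)$. Suppose that for every $Y\in L^2(b,T;\mathbb R^n)$, the function $N(Y,-\Theta^*Y)$, extended by zero to $(0,b)$, is a pair on $(0,T)$. Then $N=0$.*

*Proof.* In terms of blocks, the hypothesis is

$$N_{11}Y-N_{12}\Theta^*Y=\Theta v,\qquad v=N_{21}Y-N_{22}\Theta^*Y .$$

Hence $N_{11}$ is compact, and so it is zero.

Let $Y$ be supported in $(b,\sigma)$ with $\sigma<T$. Then $\Theta^*Y$ and $v$ vanish on $(\sigma,T)$, and therefore so does $\Theta v$. By antilocality, $v=0$. Such $Y$ are dense, so $N_{21}=N_{22}\Theta^*$. Compactness gives $N_{21}=0$.

It follows that $N_{22}\Theta^*=0$ and $N_{12}\Theta^*=0$. By (3.2), $N_{22}$ and $N_{12}$ vanish on $(b,\sigma)$ for every $\sigma<T$. ∎

We now pass from the observation interval to the rest of the horizon. Consider constant matrices

$$E=\begin{pmatrix}e&0\\ f&c\end{pmatrix},\qquad e\in\mathbb R^{n\times n},\quad c\in\mathbb R^{m\times m}.$$

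We say that $E$ *preserves pairs* if $\Theta(fX+cu)=eX$ for every pair $(X,u)$, at every $t$ if $\beta>1/2$. The identity matrix is an example.

**Lemma 4.3.** *Let $J_1,J_2$ satisfy (A3) and be indistinguishable on $(a,b)$. Suppose that $E$ preserves pairs and that, in Lemma 4.1, $\widetilde w=Ew$ on $(a,b)$ for all $u$. Then $T_1=T_2=:T$, $L_2=L_1E$ on $(b,T)$, and $G_2=G_1e$.*

*Proof.* Suppose that $T_1<T_2$. By (4.1) and (3.1), every element of the range of $P_2$ vanishes on $(T_1,T_2)$. This contradicts Lemma 2.1(iii). Since $D$ is onto, $T_2<T_1$ is excluded in the same way.

Let $w_2$ be the optimal continuation of $u$ from time $b$ for $J_2$, and let $w_1$ be that of $Du$ for $J_1$. Let $\mu=(Y,z)$ be the common value in the second identity of (4.1). By (2.1),

$$L_iw_i=(Y,-\Psi^*\mu)\ \text{ on }(b,T),\qquad G_iX_i(T)=z,\qquad i=1,2.$$

The pair $w_1-Ew_2$ vanishes on $(a,b)$. On $(b,T)$, it equals $N(Y,-\Psi^*\mu)$, where

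$$N=L_1^{-1}-EL_2^{-1}.$$

The elements $\mu\in\mathscr H_b$ for which $N(Y,-\Psi^*\mu)$ is a pair form a closed subspace. We have just shown that it contains every $P_2\Xi_bu$. By (3.1), it contains the range of $P_2$, and hence all $(Y,0)$. Lemma 4.2 gives $N=0$, that is, $L_2=L_1E$.

Thus $w_1=Ew_2$, and $G_2X_2(T)=z=G_1eX_2(T)$. By (3.1) and Lemma 2.1(ii), the vectors $X_2(T)$ fill $\mathbb R^n$ as $u$ varies. Hence $G_2=G_1e$. ∎

**Theorem 4.4.** *Let (A1) hold and let (1.1) be antilocal, as it is under (A4) and (N), or under (A5). Let $J_1,J_2$ satisfy (A2) and be indistinguishable on $(a,b)$, with $R_1=R_2$ on $(a,b)$.*

*(i) If $T_1=T_2=T$, then $L_1=L_2$ on $(a,b)$ and $\widehat Q_1=\widehat Q_2$ on $(a,T)$.*

*(ii) If moreover $S_1=S_2$ and $R_1=R_2$ on $(b,T)$, then $Q_1=Q_2$ on $(a,T)$ and $G_1=G_2$.*

*(iii) If both costs satisfy (A3), then, without the extra hypotheses of (i) and (ii), $T_1=T_2$, $L_1=L_2$ on $(a,T_1)$, and $G_1=G_2$.*

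*Proof.* By Lemma 2.2, $D=I$. Write $L_1-L_2=(N_1,N_2)$ in column blocks. By (4.1), $N_1\Theta+N_2=0$ on $L^2(a,b;\mathbb R^m)$. Compactness gives $N_2=0$, and then (3.1) gives $N_1=0$ on $(\sigma,b)$ for every $\sigma>a$. So $L_1=L_2$ on $(a,b)$ in all three cases.

(i) By (4.1) and (3.1), $P_1=P_2$. By Lemma 2.1(i), multiplication by $\widehat Q_1-\widehat Q_2$ on $(b,T)$ is compact, hence zero.

(ii) The equality $Q_1=Q_2$ follows from (i). Fix $\xi\in\mathscr H_b$, and let $v_1,v_2$ be the two minimizers in (2.1). They have the same $\mu$, so $(R+S\Theta)(v_1-v_2)=0$ and $v_1=v_2$. Their common terminal state $x$ satisfies $G_1x=G_2x$, and $x$ is arbitrary by Lemma 2.1(ii).

(iii) Apply Lemma 4.3 with $E=I$. ∎

Some positivity of the state weight is needed in (iii). If $Q$, $S$ and $G$ vanish, the optimal continuation of every control is zero, whatever $R$ and $T$ are.

For constant systems, the next result shows that (N) is also necessary for (i), and for (ii).

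**Theorem 4.5.** *Let (A4) hold and let (N) fail. For any $0\le a<b<T\le\bar T$, there are two costs with horizon $T$ that satisfy (A2), are indistinguishable on $(a,b)$, and have the same $S$, $R$ and $G$, while $Q_1\ne Q_2$ on a subinterval of $(b,T)$.*

*Proof.* Let $q\beta=p$ be an integer, with $1\le q\le\kappa$. Divide $(b,T)$ into $d>p(p+1)/2$ intervals. Identify $\theta\in(0,\infty)^d$ with the step function that has these values on the intervals and vanishes before $b$. In the coordinates (3.3), put

$$J_\theta=\int_0^T\big(|u+FX|^2+\theta(t)X_{1,q}^2\big)\,dt=\int_0^T\big(|u'|^2+\theta(t)|\mathcal I^pu_1'|^2\big)\,dt .$$

This cost satisfies (A2), with $R=I$, $S=F$ and $G=0$.

The contribution of $u'|_{(a,b)}$ to $\mathcal I^pu_1'$ on $(b,T)$ is a polynomial of degree less than $p$. The minimal cost after $b$ is therefore a quadratic form $\Pi(\theta)$ in the $p$ coefficients of this polynomial. By uniform convexity, $\Pi$ is continuous in $\theta$.

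By invariance of domain, a continuous map from $(0,\infty)^d$ to a space of dimension $p(p+1)/2<d$ is not injective. Choose $\theta_1\ne\theta_2$ with $\Pi(\theta_1)=\Pi(\theta_2)$. The two costs have the same $\Lambda^b$, and Lemma 2.2 applies. ∎

## 5. The Case of an Unknown Control Weight.

Assume (A4). We call $E=\begin{pmatrix}e&0\\ f&c\end{pmatrix}$ a *symmetry* of the system if

$$e\,(A,B)=(A,B)\,E,\qquad\text{that is,}\qquad eA=Ae+Bf,\quad eB=Bc.\tag{5.1}$$

Symmetries form an algebra containing $I$. They preserve pairs, since

$$eX=\mathcal I^\beta\big(A(eX)+B(fX+cu)\big).$$

For $\beta=1$, many time-dependent matrices also map pairs to pairs. Under (N) there are none.

**Lemma 5.1.** *Let (A4) and (N) hold. If a bounded measurable matrix function $E(\cdot)$ maps every pair on $(a,b)$ to a pair on $(a,b)$, then it equals a constant symmetry almost everywhere.*

*Proof.* Conjugation by $\begin{pmatrix}I&0\\ F&I\end{pmatrix}$ carries the hypothesis and (5.1) to the system $(A_0,B)$. So we may assume that the components of a pair are $w_{i,k}=\mathcal I^{k\beta}u_i$, $0\le k\le\kappa_i$.

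Fix $i$, $j$ and $0\le l<\kappa_j$. Let $h_k(t)$ and $g_k(t)$ be the entries of $E(t)$ in column $(i,k)$ and in rows $(j,l)$ and $(j,l+1)$, respectively. Put $g_{\kappa_i+1}=0$. Take the control whose $i$-th component is $\mathbf 1_{(s,b)}$ and whose other components vanish. The relation $(Ew)_{j,l+1}=\mathcal I^\beta(Ew)_{j,l}$ at time $s+r$ reads

$$\sum_{k=0}^{\kappa_i}\frac{g_k(s+r)\,r^{k\beta}}{\Gamma(k\beta+1)}=\frac1{\Gamma(\beta)}\int_0^r(r-\rho)^{\beta-1}\sum_{k=0}^{\kappa_i}\frac{h_k(s+\rho)\,\rho^{k\beta}}{\Gamma(k\beta+1)}\,d\rho .\tag{5.2}$$

This holds for almost all $(s,r)$ with $a<s<s+r<b$.

Convolution in $s$ with a mollifier supported in $(-\varepsilon,\varepsilon)$ preserves (5.2). We may therefore first assume that $g_k,h_k$ are smooth and that (5.2) holds whenever $a+\varepsilon<s<s+r<b-\varepsilon$.

Letting $r\to0$ gives $g_0=0$. By Taylor's formula, both sides then have asymptotic expansions in the powers $r^{(k+1)\beta+p}$, with $0\le k\le\kappa_i$ and $p=0,1,\dots$. By (N), these exponents are distinct. The coefficients for $p=0$ and $p=1$ give

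$$g_{k+1}=h_k,\qquad g_{k+1}'=\frac{k\beta+1}{(k+1)\beta+1}\,h_k' .$$

Hence $h_k'=0$.

Let $\varepsilon\to0$. The original entries are then constant, with $g_0=0$ and $g_{k+1}=h_k$ for $0\le k\le\kappa_i$. Every entry of $E$ occurs as some $g_k$ or $h_k$. The identities $g_0=0$ say that the upper right block vanishes. Since $((A_0,B)w)_{j,l+1}=w_{j,l}$, the identities $g_{k+1}=h_k$ are (5.1). ∎

We can now solve Problem (IP) with no prior knowledge of the cost.

**Theorem 5.2.** *Let (A4) and (N) hold, and let $J_1,J_2$ satisfy (A2)–(A3), with horizons $T_1,T_2>b$. The following are equivalent.*

*(i) $J_1$ and $J_2$ are indistinguishable on $(a,b)$.*

*(ii) $T_1=T_2=:T$, and there is a symmetry $E$ such that*

$$L_2(t)=L_1(t)E\quad\text{for a.e. }t\in(a,T),\qquad G_2=G_1e .$$

*(iii) $T_1=T_2=:T$, and for every $\sigma\in(a,T)$ the two costs have the same pairs that are optimal after $\sigma$.*

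*Proof.* Assume (i). By (4.1), the function $L_1^{-1}L_2$ maps each pair $w$ on $(a,b)$ to the pair $\widetilde w$. By Lemma 5.1, it equals a constant symmetry $E$ on $(a,b)$. Lemma 4.3 now gives (ii).

Assume (ii). The bilinear forms of the costs satisfy $J_2(w,w')=J_1(w,Ew')$. The matrix $E$ is invertible, and $E^{-1}$ is a symmetry because it is a polynomial in $E$. So $E$ permutes the pairs that vanish before $\sigma$. A pair $w$ is optimal after $\sigma$ for $J_i$ exactly when $J_i(w,w')=0$ for all such pairs $w'$. This proves (iii), which clearly implies (i). ∎

The next corollary describes the remaining freedom. It is the counterpart, for time-dependent weights and local data, of the product structure in [12].

**Corollary 5.3.** *Let the assumptions and condition (i) of Theorem 5.2 hold. There are $r\le m$ distinct numbers $\lambda_j>0$ and nonzero symmetries $E_j$, with $E_j^2=E_j$, $E_jE_k=0$ for $j\neq k$, and $\sum_jE_j=I$, such that for every pair $w$,*

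$$J_1(w)=\sum_{j=1}^rJ_1(E_jw),\qquad J_2(w)=\sum_{j=1}^r\lambda_jJ_1(E_jw).$$

*If $m=1$, then $(L_2,G_2)=\lambda(L_1,G_1)$ on $(a,T)$ for a constant $\lambda>0$. For any $m$, if $R_1=R_2$ on a subset of $(a,T)$ of positive measure, then $(L_2,G_2)=(L_1,G_1)$ on $(a,T)$.*

*Proof.* The matrix $E=L_1^{-1}L_2$ is diagonalizable with positive eigenvalues, say $E=\sum_j\lambda_jE_j$. The spectral projections $E_j$ are polynomials in $E$, so they are symmetries. Denote their blocks by $e_j,f_j,c_j$.

Since $L_1E$ and $G_1e$ are symmetric, we have $E_j^\top L_1E_k=0$ and $e_j^\top G_1e_k=0$ for $j\ne k$. This gives both formulas.

Suppose that $c_j=0$. Then $E_j^2=E_j$ gives $f_j=f_je_j$, and (5.1) gives $e_jB=0$ and $e_jA=(A+Bf_j)e_j$. Hence $e_jA^kB=0$ for all $k$. Controllability forces $e_j=0$ and so $E_j=0$, a contradiction.

Every $\lambda_j$ is therefore an eigenvalue of $c$, and $r\le m$. If $m=1$, then $E=\lambda I$. Finally, $R_2=R_1c$ on $(a,T)$. If $R_1=R_2$ on a set of positive measure, then $c=I$, and hence $E=I$. ∎

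Condition (N) cannot simply be dropped from Theorem 5.2, even for $\beta\in(1/2,1)$.

**Example 5.4.** Let $\beta=2/3$, $m=1$, $n=6$ and $X_k=\mathcal I^{k\beta}u$. With $y=X_6$, we have $X_3=y''$ and $u=y''''$. The identity $yy''''-(y'')^2=\big(2yy''-\tfrac12(y^2)''\big)''$ gives, for $\chi\in C_c^\infty(b,T)$,

$$\int_0^T\big[2\chi(X_6u-X_3^2)-4\chi''X_6X_3+\chi''''X_6^2\big]\,dt=0 .$$

Start from $L_1=I$, and add a small nonzero integrand of this form. Then (A3) is preserved and the functional is unchanged, but $L_2$ is not a multiple of $L_1$.

**Remark 5.5.** Let $F(\cdot)$, $H(\cdot)$ and $H(\cdot)^{-1}$ be bounded and measurable. The substitution $u'=F(t)X+H(t)u$ turns the equation

$$X=\mathcal I^\beta\big((A+BF(\cdot))X+BH(\cdot)u\big)$$

into one with constant coefficients. It preserves (A2), (A3) and indistinguishability. So Theorems 4.4 and 5.2 carry over, with $E$ conjugated by the substitution. Taking $A=0$ and $B=I$ covers every fractional system of order $\beta<1$ with bounded measurable coefficients and a boundedly invertible input matrix.

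## 6. Finitely Many Observations.

So far, the data have consisted of the responses to all past controls. When only the state and terminal weights are unknown, finitely many responses are enough.

Fix $a<\sigma<b<T$. By a *random probe* we mean $u=\sum_k\gamma_k\phi_k$, where the $\gamma_k$ are independent standard normal variables, the $\phi_k$ span a dense subspace of $L^2(a,\sigma;\mathbb R^m)$, and $\sum_k\|\phi_k\|^2<\infty$. A Brownian path is an example.

**Theorem 6.1.** *Let (A1) hold, let (1.1) be antilocal, and let $J_1$ satisfy (A2). Let $\mathscr C$ be the class of costs that satisfy (A2), have horizon $T$, have the same $S,R$ as $J_1$ on $(\sigma,T)$, and have the same $Q$ as $J_1$ on $(\sigma,b)$.*

*(i) Let $u^1,\dots,u^n$ be independent random probes. Almost surely, every $J_2\in\mathscr C$ whose optimal continuations of $u^1,\dots,u^n$ agree with those of $J_1$ on $(\sigma,b)$ satisfies $Q_2=Q_1$ on $(\sigma,T)$ and $G_2=G_1$.*

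*(ii) This conclusion fails for every family of fewer than $n$ controls on $(a,\sigma)$.*

*Proof.* (i) The optimal continuation from time $\sigma$ is characterized by

$$Ru+SX+\Psi^*\big[(QX+S^\top u)\,d\tau+GX(T)\delta_T\big]=0\quad\text{on }(\sigma,T).\tag{6.1}$$

Suppose that two continuations $w_1,w_2$ of one probe agree on $(\sigma,b)$. Let $\mu_1,\mu_2$ be the restrictions to $[b,T]$ of the corresponding measures in (6.1). Then $\Psi^*(\mu_1-\mu_2)=0$ on $(\sigma,b)$, so $\mu_1=\mu_2$.

Now (6.1) gives $(R+S\Theta)(u_1-u_2)=0$ on $(b,T)$, and hence $w_1=w_2$. The common state $X$ satisfies

$$(Q_1-Q_2)X=0\ \text{ on }(b,T),\qquad(G_1-G_2)X(T)=0 .$$

Let $X^1,\dots,X^n$ be the optimal states of the probes for $J_1$. It remains to show that, almost surely, $X^1(t),\dots,X^n(t)$ form a basis of $\mathbb R^n$ for almost every $t\in(b,T)$ and for $t=T$. This event does not involve $J_2$.

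For one probe, let $Z_k$ be the state of the optimal continuation of $\phi_k$. By (3.1) and Lemma 2.1(ii), applied at time $\sigma$, the elements $(Z_k,Z_k(T))$ span a dense subspace of $\mathscr H_\sigma$. Their squared norms are summable. So for almost every $t$, and for $t=T$, the vector $X(t)=\sum_k\gamma_kZ_k(t)$ is Gaussian with covariance

$$C(t)=\sum_kZ_k(t)Z_k(t)^\top .$$

Suppose that $C(t)$ is singular on a set of positive measure. Projecting a suitable coordinate vector onto $\ker C(t)$ gives a bounded measurable $\eta\ne0$ such that $(\eta,0)$ is orthogonal to all $(Z_k,Z_k(T))$. This is impossible. In the same way, $C(T)$ is nonsingular.

Independent nondegenerate Gaussian vectors, $n$ in number, form a basis of $\mathbb R^n$ almost surely. Fubini's theorem completes the proof of (i).

(ii) Let $X^1,\dots,X^r$, with $r<n$, be the optimal states for $J_1$. Let $\pi(t)\ne0$ be the orthogonal projection onto $\{X^1(t),\dots,X^r(t)\}^\perp$. Replacing $Q_1$ by $Q_1+\mathbf 1_{(b,T)}\pi$ gives a different cost in $\mathscr C$, for which the same $r$ pairs still satisfy (6.1). ∎

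## 7. Concluding Remarks.

For a differential equation, the present feedback retains only a finite-dimensional summary of the future cost. For the antilocal Volterra equations considered here, it retains the whole of a uniformly positive definite cost, once the control weight is known on the observation interval. For constant systems satisfying (N), even that knowledge can be dispensed with, at the price of rescaling decoupled subsystems. In particular, the feedback law on a short interval then determines the feedback law at all later times.

Three questions are not settled here. We have proved uniqueness but no stability estimate, and the analytic continuation in Section 3 suggests that the recovery is severely ill-posed. When (N) fails, Theorem 4.5 gives a negative answer for semidefinite costs, but for positive definite costs we have only Example 5.4 and no classification. Finally, under (A5) we have assumed that $R$ is known on $(a,b)$; removing this assumption requires a substitute for Lemma 5.1.
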